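\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\renewcommand{\thesection}{\Roman{section}}

\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\Tr{{\rm Tr}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\out{{\rm out}}
\def\mR{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\cT{{\mathcal T}}
\def\bra{\langle}
\def\ket{\rangle}
\def\eps{\varepsilon}

\title{\Large\bf Large Deviations and an Arrhenius Law for Quantum Stochastic
Systems with Lur'e Type Hamiltonians under a Convexity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a Freidlin-Wentzell theory for multimode open quantum
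systems as the Planck constant $\hbar$ tends to zero. A stable linear quantum
stochastic system is perturbed by Lur'e type terms in its Hamiltonian. These
terms need not be small and belong to a class of entire functions which
contains the Josephson nonlinearities. We assume that every classical
trajectory converges to one of finitely many equilibria or cycles, and that an
explicit Hamilton function is convex in bounded momenta, and positive at the
boundary of their range, over a region containing the activation barriers.
The heterodyne distributions of invariant states are then shown to obey a
large deviation principle, up to a level determined by this region, with an
explicit variational rate function. This yields the exact growth rate of
risk-sensitive moments with small linear exponents. If the dominant attractor
is unique and is a linearly stable equilibrium, we also prove that the trace
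norm mixing time is $\re^{(\Delta+o(1))/\hbar}$ and identify $\Delta$. The
convexity condition is verified for sufficiently strong noise and for a family
of bistable Josephson circuits in vacuum fields. The proofs employ an
exponentially weighted estimate for the probability current in phase space.
\end{abstract}

\section{Introduction}\label{sec:intro}

Open quantum systems with canonically commuting variables, such as optical
cavities and superconducting circuits, are modelled by quantum stochastic
differential equations (QSDEs) \cite{HP}. A quadratic Hamiltonian and linear
coupling to the fields give linear dynamics and Gaussian invariant states.
A nonquadratic Hamiltonian destroys this structure and can create several
stable regimes, between which the system occasionally switches. The
reliability of a device then depends on exponentially small probabilities,
which are invisible to mean square analysis and are measured by exponential,
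or risk-sensitive, moments. For classical systems with weak noise, the
exponents of such probabilities and moments, and of the switching times, are
given by the theory of Freidlin and Wentzell \cite{FW}.

Vladimirov and Petersen \cite{VP} studied risk-sensitive moments of quantum
systems whose Hamiltonians are perturbed by functions of linear combinations
of the system variables, as in classical Lur'e systems. They obtained a first
order partial differential equation for a quadratic-exponential moment. The
perturbation enters it through an average of the nonlinearities over complex
arguments. This term does not close and was controlled by an assumed operator
inequality. Subsequent tail estimates \cite{VPJ,V22} are upper bounds, worked
out for linear dynamics. In physics, rare fluctuations of nonlinear open
systems are computed by the WKB method \cite{DS,MD} or from instantons of the
Keldysh path integral \cite{Kam,Lee,Carde,MPK}. These calculations are formal.
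They can break down \cite{Guo}, and some instantons have to be discarded
because of the Stokes phenomenon \cite{MPK}. Rigorous comparisons of Lindblad
and Fokker-Planck dynamics \cite{GZ,HRR} have errors which are powers of
$\hbar$, and so do not resolve rare events. Exponentially slow relaxation with
a known rate has been established for Lindbladians whose jump operators are
Witten differentials \cite{BZ}, in which case the invariant state is explicit.

In the present paper, we prove the instanton exponents for a class of quantum
Lur'e systems with any number of modes, without detailed balance or a formula
for the invariant state. Theorem~\ref{th:LDP} gives matching upper and lower
large deviation bounds for the invariant states, including the relative
weights of competing attractors. Theorem~\ref{th:RSM} shows that the growth
rate of risk-sensitive moments with small linear exponents satisfies a closed
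first order equation. Theorem~\ref{th:mix} gives the exact Arrhenius exponent
of the mixing time when one linearly stable equilibrium dominates. We know of
no earlier proofs of such results for systems without an exactly solvable
structure. All three theorems require entire nonlinearities, a Hurwitz nominal
matrix, and the conditions (C1)--(C3) of Section~\ref{sec:quasi}. The main one
is a convexity condition, which asks the noise to dominate the curvature of
the nonlinearities in the region being studied. Section~\ref{sec:ex} verifies
it in several cases. We make no claim where it fails, as is to be expected for
weakly damped multistable oscillators, and we do not compute prefactors.

The classical proofs are unavailable here, since the phase space distribution
obeys an equation of infinite order, which has no maximum principle and no
underlying Markov process. We use instead a Cauchy-Schwarz inequality for the
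density operator, which ties the probability current to the probability
density under any smooth exponential weight. This is a version of the weighted
estimates for the FBI transform \cite[Ch.~3]{Mar}. It makes every limiting
rate function a semicontinuous solution of a Hamilton-Jacobi equation in the
sense of Barron and Jensen \cite{BJ}. The passage to such equations follows
the PDE approach to large deviations \cite{EI}, and we solve them by the
metric method of \cite{FS}. The equation alone does not determine the weights
of the attractors, nor does it exclude contributions from the region where
convexity fails. Both points are settled by applying the same estimate to the
flow of probability across level sets of Lyapunov functions.

\section{Quantum stochastic systems of Lur'e type}\label{sec:sys}

We use the model of \cite{VP} with a Planck constant $0<\hbar\le1$. The vector
$X$ consists of an even number $n$ of position and momentum operators on
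$L^2(\mR^{n/2})$, with
$$
 [X,X^\rT]=i\hbar\Theta,\qquad
 \Theta:=\begin{bmatrix}0&I_{n/2}\\-I_{n/2}&0\end{bmatrix}.
$$
Any nonsingular commutation matrix reduces to this one by a linear change of
variables. The Hamiltonian is
$$
 H:=\frac12X^\rT RX+\Phi(X),\qquad \Phi(x):=\sum_{k=1}^s\varphi_k(c_k^\rT x),
$$
where $R$ is a real symmetric matrix and $c_k\in\mR^n$. Each
$\varphi_k:\mR\to\mR$ is assumed to be the Fourier transform of a complex
measure whose variation has finite exponential moments of all orders.
Trigonometric polynomials and Gaussian functions are examples. Thus
\begin{equation}\label{mu}
 \Phi(x)=\int_{\mR^n}\re^{i\xi^\rT x}\mu(\rd\xi),\qquad
 \int_{\mR^n}\re^{c|\xi|}|\mu|(\rd\xi)<\infty\quad\mbox{for all }c>0,
\end{equation}
so that $\Phi$ is entire and each of its derivatives is bounded when $\Im x$
is bounded.

The system is coupled, through operators $MX$ with a real matrix $M$, to a
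quantum Wiener process $W$ with Ito table $\rd W\rd W^\rT=\Omega\rd t$, where
$\Omega=\Omega^*\succcurlyeq0$. Its QSDE is
\begin{equation}\label{QSDE}
 \rd X=F(X)\rd t+\sqrt\hbar B\rd W,\qquad F(x):=Ax+\Theta\nabla\Phi(x),
\end{equation}
with $B:=\Theta M^\rT$ and $A:=\Theta R+B(\Im\Omega)M$; see
\cite[Lemma~1]{VP}. None of $R,M,\Omega,\Phi$ depends on $\hbar$, and
\emph{$A$ is assumed to be Hurwitz throughout}. We put
$$
 D:=B(\Re\Omega)B^\rT,\qquad G:=D-(A+A^\rT)/2 .
$$
The reduced state evolves by a strongly continuous semigroup $\cT_t$ of
completely positive trace preserving maps. It is obtained from the Gaussian
semigroup of the linear system by adding the bounded term
$-i[\Phi(X),\cdot]/\hbar$ to the generator. The trace norm is denoted by
$\|\cdot\|_1$. The letters $c,C$ denote positive constants independent of
$\hbar$, and unmarked integrals are over $z\in\mR^n$.

\section{Probability current under exponential weights}\label{sec:cur}

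Let $|z\ket$ be the coherent state with mean $z\in\mR^n$ and covariance matrix
$\hbar I_n/2$. The Husimi function of an operator $T$ is
$Q[T](z):=(2\pi\hbar)^{-n/2}\bra z|T|z\ket$. For a state $\rho$, the function
$Q:=Q[\rho]$ is the probability density of the outcome of a heterodyne
measurement of $X$. We recall the standard identities
\begin{equation}\label{rules}
 Q[XT]=\Big(z+\frac\hbar2(I_n+i\Theta)\nabla\Big)Q[T],\qquad
 Q[TX]=\Big(z+\frac\hbar2(I_n-i\Theta)\nabla\Big)Q[T].
\end{equation}
For $\xi\in\mR^n$ and $|\tau|\le1/2$, let
$$
 \rho_{\xi,\tau}:=\re^{i(1/2+\tau)\xi^\rT X}\rho\,\re^{i(1/2-\tau)\xi^\rT X},
 \qquad Q_{\xi,\tau}:=Q[\rho_{\xi,\tau}],
$$
and define the \emph{current} of the state $\rho$ by
\begin{equation}\label{J}
 J:=J[\rho]:=AzQ-\frac\hbar2G\nabla Q
 +\int_{\mR^n}i\Theta\xi\int_{-1/2}^{1/2}Q_{\xi,\tau}\,\rd\tau\,\mu(\rd\xi).
\end{equation}
A \emph{test function} is a smooth real function on $\mR^n$ which is constant
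outside a compact set.

\begin{lem}\label{lem:cont}
For any state $\rho$ and test function $f$,
$$
 \frac{\rd}{\rd t}\int fQ[\cT_t\rho]=\int\nabla f^\rT J[\cT_t\rho].
$$
\end{lem}
\begin{proof}
Since the trace is preserved, we may assume that $f$ has compact support.
For $\Phi=0$, the Wigner function satisfies the Fokker-Planck equation with
drift $Az$ and diffusion matrix $\hbar D$. Its convolution with the Gaussian
density of covariance $\hbar I_n/2$ is $Q$. This convolution turns
multiplication by $z$ into $z+\hbar\nabla/2$, which gives the first two terms
of (\ref{J}). Next,
$$
 [\re^{i\xi^\rT X},\rho]
 =\int_{-1/2}^{1/2}\partial_\tau\rho_{\xi,\tau}\,\rd\tau
 =i\int_{-1/2}^{1/2}[\xi^\rT X,\rho_{\xi,\tau}]\rd\tau
$$
between coherent states, and $Q[[X,T]]=i\hbar\Theta\nabla Q[T]$ by
(\ref{rules}). Hence the Husimi function of $-i[\Phi(X),\rho]/\hbar$ is minus
the divergence of the last term of (\ref{J}).
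\end{proof}

The current is not a local function of $Q$. To describe its behaviour under
exponential weights, we introduce the real velocity field
$$
 v(z,p):=Az+\frac12Gp+\Theta\int_{-1/2}^{1/2}
 \nabla\Phi\Big(z-\frac p2-i\tau\Theta p\Big)\rd\tau,\qquad z,p\in\mR^n.
$$
The integral is a commutative counterpart of the average of the nonlinearities
over complex arguments in the rate process of \cite{VP}.

\begin{lem}\label{lem:key}
Let $w:\mR^n\to\mR$ be smooth and bounded, with bounded first and second
derivatives, and let $b$ be a smooth compactly supported vector field. Then,
for every state,
\begin{equation}\label{key}
 \Big|\int b^\rT\big(J-v(z,\nabla w)Q\big)\re^{w/\hbar}\Big|
 \le C\hbar\int\re^{w/\hbar}Q .
\end{equation}
The constant $C$ depends only on the system and on bounds for $b$, $\nabla w$
and their first derivatives.
\end{lem}
\begin{proof}
The term $-\hbar G\nabla Q/2$ in (\ref{J}) is handled by one integration by
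parts. For the last term, fix $\xi,\tau$, put $\Gamma:=I_n/2+i\tau\Theta$ and
$\zeta(z):=z-\Gamma\nabla w(z)$, and consider
$$
 y(t):=\int b\,\re^{i(1-t)\xi^\rT\zeta}\re^{w/\hbar}Q_{t\xi,\tau},
 \qquad 0\le t\le1.
$$
By (\ref{rules}),
$\partial_tQ_{t\xi,\tau}=i\xi^\rT(z+\hbar\Gamma\nabla)Q_{t\xi,\tau}$.
After integration by parts, the terms without a factor $\hbar$ cancel by the
choice of $\zeta$, leaving
\begin{equation}\label{ydot}
 y'(t)=-i\hbar\int\re^{w/\hbar}Q_{t\xi,\tau}\,
 (\xi^\rT\Gamma\nabla)\big(b\,\re^{i(1-t)\xi^\rT\zeta}\big).
\end{equation}
The last factor is bounded by $C\re^{C|\xi|}$, because $\Im\zeta$ and the
derivatives of $\zeta$ are bounded. The vector $\re^{-i\xi^\rT X}|z\ket$ equals
$|z+\hbar\Theta\xi\ket$ up to a phase. Since $\rho\succcurlyeq0$, the
Cauchy-Schwarz inequality gives
$$
 2|Q_{t\xi,\tau}(z)|\le
 Q\big(z+\hbar t(\tfrac12+\tau)\Theta\xi\big)
 +Q\big(z-\hbar t(\tfrac12-\tau)\Theta\xi\big).
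$$
A shift of length at most $\hbar|\xi|$ changes $\re^{w/\hbar}$ by a factor of
at most $\re^{C|\xi|}$. Therefore (\ref{ydot}) yields
$|y(1)-y(0)|\le C\hbar\re^{C|\xi|}\int\re^{w/\hbar}Q$. Multiply $y(1)-y(0)$ by
$i(\Theta\xi)^\rT$ and integrate over $\tau$ and $\mu$. In view of (\ref{mu}),
this proves (\ref{key}).
\end{proof}

The \emph{Hamilton function} of the system is defined as
\begin{equation}\label{K}
 K(z,p):=p^\rT v(z,p)=p^\rT Az+\frac12p^\rT Gp
 +2\,\Im\Phi\Big(z-\frac12(I_n+i\Theta)p\Big).
\end{equation}
It satisfies
\begin{equation}\label{K0}
 K(z,0)=0,\quad \partial_pK(z,0)=v(z,0)=F(z),\quad
 \partial_p^2K(z,0)=D-\frac12\big(F'(z)+F'(z)^\rT\big).
\end{equation}
After the substitution $z=x+p/2$, it becomes the Hamiltonian of the Keldysh
action \cite{Kam} with an imaginary quantum field.

\section{Exponential moments of invariant and discounted states}\label{sec:mom}

We will treat together the invariant states and the \emph{discounted states}
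\begin{equation}\label{disc}
 \rho:=\lambda\int_0^\infty\re^{-\lambda t}\cT_t\rho_0\,\rd t,
 \qquad 0<\lambda\le1 .
\end{equation}
By Lemma~\ref{lem:cont}, with $Q_0:=Q[\rho_0]$, every test function satisfies
\begin{equation}\label{stat}
 \int\nabla f^\rT J=\lambda\int f(Q-Q_0).
\end{equation}
For an invariant state, this holds with $\lambda=0$. Let $\Pi\succ0$ solve
$A^\rT\Pi+\Pi A=-I_n$, and put $\varrho(z):=\sqrt{1+z^\rT\Pi z}$.

\begin{lem}\label{lem:tight}
For any $\alpha>0$, there is a constant $C$ such that every invariant or
discounted state satisfies
\begin{equation}\label{tight}
 \int\re^{\alpha\varrho/\hbar}Q\le\re^{C/\hbar}
 +\lambda\int\varrho\,\re^{\alpha\varrho/\hbar}Q_0,
\end{equation}
where the last term is absent for invariant states.
\end{lem}
\begin{proof}
Let $\eta$ be smooth, with $\eta(t)=\alpha t$ for $t\le t_0$ and $\eta$ constant
for $t\ge t_0+1$. We require that $0\le\eta'\le\alpha$ and that $\eta''$ be
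bounded independently of $t_0$. Let $0\le\chi\le1$ be a smooth compactly
supported cutoff with $|\chi'|\le1$. Put
$$
 w:=\eta(\varrho),\qquad b:=\chi(\varrho)\nabla\varrho,\qquad
 f:=\int_0^\varrho\chi(t)\re^{\eta(t)/\hbar}\rd t .
$$
Then $\nabla f=\re^{w/\hbar}b$ and
$0\le f\le\varrho\,\re^{\alpha\varrho/\hbar}$. The constant $C_1$ in
(\ref{key}) does not depend on $t_0$ or $\chi$. Since $v(z,\nabla w)-Az$ is
bounded and $\nabla\varrho^\rT Az=-|z|^2/(2\varrho)$, there is $C_2$ such that
$$
 \nabla\varrho^\rT v(z,\nabla w)\le-C_1-1+C_2{\bf 1}_{\{\varrho\le C_2\}}.
$$
By (\ref{stat}), $\int\nabla f^\rT J\ge-\lambda\int fQ_0$. Apply (\ref{key})
and let $\chi$ increase to $1$, to obtain
$$
 \int\re^{w/\hbar}Q\le C_2\re^{\alpha C_2/\hbar}
 +\lambda\int\varrho\,\re^{\alpha\varrho/\hbar}Q_0 .
$$
Fatou's lemma, as $t_0\to\infty$, gives (\ref{tight}).
\end{proof}

For a fixed $\hbar$, states with a tight family of Husimi distributions form a
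relatively compact set in the trace norm. Indeed, the Husimi probability of a
ball is $\Tr(\rho T)$ for a compact operator $T$ with spectrum in $[0,1]$. If
this probability exceeds $1-\eps$, then the finite rank spectral projection of
$T$ onto $[1/2,1]$ has probability at least $1-2\eps$. By
Lemma~\ref{lem:tight}, the states (\ref{disc}) with a coherent $\rho_0$
therefore have a limit point as $\lambda\to0$. It is invariant, since
$\|\cT_t\rho-\rho\|_1\le2\lambda t$. Thus invariant states exist, and all their
moments are finite. In what follows, $\rho_\hbar$ denotes any one of them.

\section{The quasipotential}\label{sec:quasi}

Let $\phi_t$ be the flow of the classical Lur'e system $\dot x=F(x)$. Our first
two conditions are as follows.

\begin{itemize}
\item[(C1)] There are finitely many distinct equilibria or periodic orbits
$O_1,\ldots,O_q$ such that every trajectory of $\phi_t$ converges to one of
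them as $t\to+\infty$.
\item[(C2)] There are a bounded connected open set $\cD$, containing all the
$O_j$, and $r,\kappa>0$ such that, for all $z\in\cD$,
$$
 \partial_p^2K(z,p)\succcurlyeq\kappa I_n\quad\mbox{if }|p|\le r,\qquad
 K(z,p)>0\quad\mbox{if }|p|=r .
$$
\end{itemize}

For $z\in\cD$, the set $Z(z):=\{p:\ |p|\le r,\ K(z,p)\le0\}$ is convex and
compact and contains $0$. Its support function
$\sigma(z,y):=\max_{p\in Z(z)}p^\rT y$ is upper semicontinuous, and
$0\le\sigma(z,y)\le r|y|$. The least action from $x$ to $z$ is
\begin{equation}\label{d}
 d(x,z):=\inf\int_0^1\sigma(\gamma(t),\dot\gamma(t))\rd t,
\end{equation}
where the infimum is over Lipschitz paths $\gamma$ in $\cD$ from $x$ to $z$.
This is the zero energy action $\int p^\rT\rd z$ of instanton calculations. It
is locally Lipschitz and obeys the triangle inequality. Convexity and
(\ref{K0}) give $p^\rT F(z)\le K(z,p)\le0$ on $Z(z)$, so that arcs of classical
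trajectories in $\cD$ have zero action. Hence $d_j(z):=d(x,z)$ does not depend
on $x\in O_j$, and it takes a constant value $d_{jk}$ on $O_k$.

Following \cite[Ch.~6]{FW}, give the edge $k\to l$ of the complete directed
graph on $\{1,\ldots,q\}$ the weight $d_{kl}$. Let $\widetilde V_j$ be the
least total weight of a spanning tree directed towards $j$. The
\emph{quasipotential} is
\begin{equation}\label{V}
 V(z):=\min_j\big(V_j+d_j(z)\big),\qquad
 V_j:=\widetilde V_j-\min_k\widetilde V_k,
\end{equation}
with $V:=+\infty$ outside $\cD$. A \emph{cut} is a nonempty proper subset $S$
of $\{1,\ldots,q\}$. For real numbers $u_1,\ldots,u_q$, we write
$$
 \out_u(S):=\min_{j\in S,\ k\notin S}(u_j+d_{jk}).
$$
By the tree formula \cite[Ch.~6, \S3]{FW}, the Markov chain with rates
$\re^{-d_{jk}/\hbar}$ has stationary probabilities $\re^{-(V_j+o(1))/\hbar}$.
Its flows across a cut in the two directions are equal, whence
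\begin{equation}\label{bal}
 \out_V(S)=\out_V(S^c)
\end{equation}
for every cut. This is the balancing property studied in \cite{SS}. Let
$\ell_0:=\max_S\out_V(S)$ be the height of the highest barrier, with
$\ell_0:=0$ if $q=1$. The last condition says that $\cD$ is large enough to
contain the barriers.

\begin{itemize}
\item[(C3)] The subset $\{V\le\ell_0\}$ of $\cD$ is compact.
\end{itemize}

A level $\ell\ge\ell_0$ is called \emph{admissible} if $\{V\le\ell\}$ is
compact. The conditions (C1)--(C3) concern only the function (\ref{K}). They
are assumed from here to the end of Section~\ref{sec:mix}. The next lemma
shows, in particular, that some $\ell>\ell_0$ is admissible.

\begin{lem}\label{lem:lyap}
Let $U:=\min_{j\in S}(u_j+d_j)$ for a nonempty set $S$ of indices and real
numbers $u_j$, and let $\cA_t:=\{z\in\cD:\ U(z)\le t\}$. Suppose $\cA_m$ is
nonempty and compact. Let $\cB$ be the set of points whose trajectories
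converge to an orbit $O_k\subset\cA_m$. Then $\cB$ is open, and for all small
$\eps>0$:
\begin{itemize}
\item[(i)] $\cA_m$ and $\cA_{m+\eps}$ are compact forward invariant subsets of
$\cB$;
\item[(ii)] there is a smooth function $g:\cB\to[0,\infty)$ with compact
sublevel sets, which vanishes exactly on $\cA_{m+\eps}$ and satisfies
$F^\rT\nabla g<0$ elsewhere.
\end{itemize}
\end{lem}
\begin{proof}
Take a compact neighbourhood $N\subset\cD$ of $\cA_m$. For small $\eps$, we
have $U\ge m+2\eps$ on $\partial N$ and on every $O_k$ not contained in
$\cA_m$. A point with $U<m+2\eps$ is joined to some $O_j$ by a path on which
$U<m+2\eps$. This path starts in $\cA_m$ and misses $\partial N$. Hence
$\cA_{m+\eps}$ lies in $N$ and is compact. Since $U$ does not increase along
trajectories in $\cD$, both sets are forward invariant, and (i) follows from
(C1). Moreover, $\cB$ consists of the points whose trajectories enter
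$\{U<m+\eps\}$, and so it is open.

Choose a smooth $\psi\ge0$ whose zero set is $\cA_{m+\eps}$ and which equals
$1$ outside a compact set $N'\subset\cB$. Put
$g(z):=\int_0^\infty\psi(\phi_tz)\rd t$. Locally in $\cB$, the integral is over
a bounded time interval. Thus $g$ is smooth and $F^\rT\nabla g=-\psi$. Finally,
$\{g\le t\}$ lies in the compact subset
$\bigcup_{0\le t'\le t+1}\phi_{-t'}(N')$ of $\cB$.
\end{proof}

\section{Hamilton-Jacobi equation for rate functions}\label{sec:HJ}

Fix an admissible level $\ell$, a number $L\in[0,\ell]$, and a sequence
$\hbar\to0$. In this and the next section, $\rho$ is a sequence of states of
one of three kinds:
\begin{itemize}
\item[(a)] $\rho$ is invariant, in which case $\lambda:=0$ and
$\theta:=+\infty$;
\item[(b)] $\rho$ is given by (\ref{disc}), where $\lambda=\re^{-\theta/\hbar}$
with $\theta>L$, and $\int\re^{|z|/\hbar}Q_0\le\re^{C/\hbar}$;
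\item[(c)] $\rho$ is given by (\ref{disc}), where $\lambda=\re^{-\theta/\hbar}$
with $\theta=L>0$, and $\rho_0=|x_0\ket\bra x_0|$ for a fixed point $x_0$ of
an orbit $O_{j_0}$.
\end{itemize}
Put $I_0(z):=|z-x_0|^2/2$ in case (c), and $I_0:=0$ otherwise.

By Lemma~\ref{lem:tight} with a small $\alpha$, the measures $Q(z)\rd z$ are
exponentially tight. Along a subsequence, they therefore obey a large deviation
principle with a rate function $I$ which has compact sublevel sets and
minimum $0$ \cite[Lemma~4.1.23]{DZ}. We work along this subsequence. By
Varadhan's lemma \cite[\S4.3]{DZ}, for bounded continuous $w$,
\begin{equation}\label{Var}
 \hbar\ln\int\re^{w/\hbar}Q\to\max(w-I),
\end{equation}
and the probability measures $\nu_w$ with densities proportional to
$\re^{w/\hbar}Q$ concentrate on the set where this maximum is attained.

In case (c), we also have
\begin{equation}\label{source}
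 I(x_0)\le\theta .
\end{equation}
Indeed, let $0\le f\le1$ be a smooth bump function equal to $1$ near $x_0$. By
Lemmas~\ref{lem:cont} and \ref{lem:key} with $w=0$, the time derivative of
$\int fQ[\cT_t\rho_0]$ is bounded uniformly in $\hbar$. Hence
$\int fQ\ge c\lambda$. Shrinking the support of $f$ gives (\ref{source}).

\begin{lem}\label{lem:HJ}
Suppose $I(y)<\infty$, the function $w$ is smooth near $y$, and $I-w$ has a
local minimum at $y$. Then $K(y,\nabla w(y))\le0$. Equality holds if
$I(y)<\theta+I_0(y)$.
\end{lem}
\begin{proof}
Add a constant to $w$ so that $w(y)=I(y)$, and subtract $|z-y|^2$ from it. Then
replace $w$ by $\chi w-(1-\chi)$, where $0\le\chi\le1$ is a cutoff with small
support which equals $1$ near $y$. Since $I\ge0$, the function $w-I$ now
attains its maximum $0$ only at $y$. If $I(y)<\theta+I_0(y)$, we can also
arrange that $\sup(w-\theta-I_0)<0$. Using (\ref{stat}) with $f=\re^{w/\hbar}$
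and (\ref{key}) with $b=\nabla w$, we obtain
$$
 \int K(z,\nabla w)\,\rd\nu_w+O(\hbar)
 =\hbar\lambda-\hbar\lambda\,\frac{\int\re^{w/\hbar}Q_0}{\int\re^{w/\hbar}Q}.
$$
The left-hand side tends to $K(y,\nabla w(y))$, and the right-hand side is at
most $\hbar$. The denominator is $\re^{o(1)/\hbar}$ by (\ref{Var}). Under the
additional assumption, $\lambda\int\re^{w/\hbar}Q_0$ is exponentially small,
which gives the equality.
\end{proof}

Nothing is assumed about $K$ outside $\cD$, so we truncate $I$ below the values
which it takes there:
\begin{equation}\label{u}
 \ell_1:=\min\Big(L+1,\ \inf_{z\notin\cD}I(z)\Big),\qquad u:=\min(I,\ell_1).
\end{equation}
For $t<\ell_1$, the set $\{u\le t\}=\{I\le t\}$ is a compact subset of $\cD$.

\begin{lem}\label{lem:rep}
The function $u$ is Lipschitz and takes a constant value $u_j$ on each $O_j$.
With $U:=\min_j(u_j+d_j)$, we have $u\le U$ on $\cD$. Equality holds at every
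point where $u\le L$ and $u<\ell_1$.
\end{lem}
\begin{proof}
Fix $z$, and let $y$ minimize the lower semicontinuous function
$u+r|z-\cdot|$. Suppose the minimum is less than $u(z)$. Then $y\ne z$ and
$I(y)=u(y)<\ell_1$, so that $y\in\cD$. Also, $I+r|z-\cdot|$ has a minimum at
$y$. Lemma~\ref{lem:HJ} gives $K(y,p)\le0$ for a vector with $|p|=r$, contrary
to (C2). Hence $u$ is $r$-Lipschitz.

Let $u$ be differentiable at $z\in\cD$. If $u(z)=\ell_1$, then $\nabla u(z)=0$.
Otherwise $u=I$ near $z$, and $\nabla u(z)$ is a limit of gradients of smooth
functions touching $u$ from below at points which tend to $z$. In both cases,
Lemma~\ref{lem:HJ} shows that $\nabla u(z)\in Z(z)$. Let $u^\delta$ be
mollifications of $u$. By Jensen's inequality, all limit points of
$\nabla u^\delta(z)$ lie in $Z(z)$, for every $z\in\cD$. Integrating along a
path and using Fatou's lemma, we obtain
\begin{equation}\label{dom}
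 u(z)-u(x)\le d(x,z),\qquad x,z\in\cD .
\end{equation}
Thus $u$ is constant on each $O_j$, and $u\le U$, with equality on the orbits.

Now suppose $u(z_0)\le L$ and $u(z_0)<t<\min(U(z_0),\ell_1)$ for some $z_0$ and
$t$. Put $\widetilde U:=\min(U,t)$. The triangle inequality for $d$ and the
upper semicontinuity of $\sigma$ give
$\nabla\widetilde U(z)^\rT y\le\sigma(z,y)$ for all $y$ at points of
differentiability. Hence $\nabla\widetilde U\in Z$ almost everywhere. Let $E$
be the set of minimizers of $u-\widetilde U$ over $\{u\le t\}$. The minimum is
at most $u(z_0)-t<0$. Therefore $E$ misses all the $O_j$, and $u\le u(z_0)$ on
$E$. Consequently, $E$ has a compact neighbourhood $N\subset\{u<t\}$ which
misses the $O_j$ and on which $I=u<\theta+I_0$. In case (c), this uses
$x_0\notin E$.

Take a smooth $\psi\ge0$ which vanishes on $N$ and is positive on the orbits.
The function $g(z):=-\int_0^T(T-t')\psi(\phi_{t'}z)\rd t'$ satisfies
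$$
 F^\rT\nabla g(z)=-\int_0^T\psi(\phi_{t'}z)\rd t',\qquad z\in N.
$$
By (C1) and compactness, this is negative on $N$ for large $T$. After scaling,
$F^\rT\nabla g\le-1$ on $N$. For $z\in N$, $p\in Z(z)$ and $\eps\le1/2$, the
condition (C2) gives $K(z,(1-\eps)p)\le-\kappa\eps|p|^2/4$. Together with
(\ref{K0}), this yields
$$
 K\big(z,(1-\eps)p+\eps^2\nabla g\big)
 \le-\frac{\kappa\eps}4|p|^2-\eps^2+C\eps^2|p|+C\eps^4\le-\frac{\eps^2}2
$$
for small $\eps$, and the momentum on the left has length at most $r$. By
Jensen's inequality, a sufficiently fine mollification $w$ of
$(1-\eps)\widetilde U+\eps^2g$ satisfies $K(z,\nabla w)<0$ on a fixed smaller
compact neighbourhood $N'$ of $E$. For small $\eps$, the function $w$ is
uniformly close to $\widetilde U$, so that $I-w$ attains its minimum over $N'$
at an interior point. This contradicts the equality in Lemma~\ref{lem:HJ}.
\end{proof}

It remains to find the numbers $u_j$ and to show that the truncation in
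(\ref{u}) takes place above the level $L$.

\section{Balance of probability flows}\label{sec:flow}

Where the rate function has a local minimum, probability is carried along the
classical flow. If this flow enters an attracting set, the probability must
also leave that set somewhere. The following lemma expresses this fact.

\begin{lem}\label{lem:flow}
Let $\cA_m$ and $\cB$ be as in Lemma~\ref{lem:lyap}, with $0\le m\le L$. If
$m=\theta$, which is possible only in case (c), assume that $x_0\in\cA_m$. If
$I\ge m$ on $\cB\setminus\cA_m$, then $I>m$ on $\cB\setminus\cA_m$.
\end{lem}
\begin{proof}
Suppose $I(y)=m$ at a point $y\in\cB\setminus\cA_m$. In Lemma~\ref{lem:lyap},
take $\eps$ so small that $y\notin\cA_{m+\eps}$, and scale $g$ so that
$g(y)=2$. Choose a smooth $\eta$ with $\eta(2)=0$, $\eta<0$ elsewhere, and
$\eta=-m-1$ outside $(1,3)$. Choose a smooth $\chi\ge0$ supported in $(1,3)$
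with $\chi(2)=1$. Put
$$
 w:=\eta(g),\qquad b:=\chi(g)\nabla g,\qquad
 f:=\int_0^g\chi(t)\re^{\eta(t)/\hbar}\rd t .
$$
These functions are constant outside the compact set $\{g\le3\}$, and so
extend smoothly to $\mR^n$. The maximum of $w-I$ equals $-m$ and is attained
only on $\{g=2\}$. On that set, $\nabla w=0$ and
$b^\rT v(z,\nabla w)=F^\rT\nabla g<0$. By (\ref{key}) and the concentration of
$\nu_w$, for small $\hbar$,
$$
 \int\nabla f^\rT J\le-c\int\re^{w/\hbar}Q=-\re^{-(m+o(1))/\hbar}.
$$
On the other hand, (\ref{stat}) gives
$\int\nabla f^\rT J\ge-\lambda\int fQ_0$. The last quantity is
$O(\re^{-m'/\hbar})$ for some $m'>m$. For $m<\theta$, this holds because $f$ is
bounded uniformly in $\hbar$. For $m=\theta$, it holds because $f$ also
vanishes near $x_0$. The two estimates are incompatible.
\end{proof}

For a cut $S$, let $U_S:=\min_{j\in S}(u_j+d_j)$, with the $u_j$ from
Lemma~\ref{lem:rep}. Then $U=\min(U_S,U_{S^c})$. Since $u\le U_S$, the set
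$\{U_S\le t\}$ is compact for every $t<\ell_1$.

\begin{lem}\label{lem:bal}
Let $S$ be a cut for which $m:=\out_u(S)$ satisfies $m\le L$ and $m<\ell_1$. If
$m=\theta$, assume that $j_0\notin S$. Then $\out_u(S^c)\le\out_u(S)$.
\end{lem}
\begin{proof}
Suppose $\out_u(S^c)>m$. Then $\cA_m:=\{U_{S^c}\le m\}$ contains no orbit with
index in $S$. Choose $j\in S$ and $k\notin S$ with $u_j+d_{jk}=m$. By
(\ref{dom}), $u_k\le m$, so that $O_k\subset\cA_m$. Thus Lemma~\ref{lem:lyap}
applies to $U_{S^c}$. If $m=\theta$, then $x_0\in\cA_m$ by (\ref{source}).

Let $z\notin\cA_m$ and $I(z)<m$. By Lemma~\ref{lem:rep}, $U_S(z)=I(z)$. The set
$\{U_S\le I(z)\}$ is compact and forward invariant, so $U_S<m$ on the orbit
$O_l$ which attracts $z$. This forces $l\in S$, and hence $z\notin\cB$.
Therefore $I\ge m$ on $\cB\setminus\cA_m$, and Lemma~\ref{lem:flow} gives $I>m$
there.

However, for small $\eps$, every path from $O_j$ to $O_k$ crosses the compact
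set $\{U_{S^c}=m+\eps\}$, which lies in $\cB\setminus\cA_m$. Taking paths whose
actions tend to $d_{jk}$, we find a point of this set where $u\le U_S\le m$.
Since $m<\ell_1$, we have $I\le m$ at this point, which is a contradiction.
\end{proof}

To compare the $u_j$ with the $V_j$, put
\begin{equation}\label{Sstar}
 \delta:=\max_j(V_j-u_j),\qquad S_*:=\{j:\ V_j-u_j=\delta\}.
\end{equation}
Then $U\ge V-\delta$. If $S_*$ is a cut, then (\ref{bal}) implies
\begin{equation}\label{unbal}
 \out_u(S_*)=\out_V(S_*)-\delta=\out_V(S_*^c)-\delta<\out_u(S_*^c).
\end{equation}

\begin{lem}\label{lem:conf}
We have $\ell_1>L$. Consequently, $\{I\le L\}=\{U\le L\}$, and $I=U$ on this
set.
\end{lem}
\begin{proof}
Suppose $\ell_1\le L$. If $S_*$ is a cut, then (\ref{unbal}) and
Lemma~\ref{lem:bal} give $\ell_1\le\out_u(S_*)\le\ell_0-\delta$. Otherwise
$S_*$ contains an index with $V_j=0$, so that $\delta\le0$. In both cases,
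$\ell_1+\delta\le\ell$. Hence $\cA:=\{U\le\ell_1\}$ is a closed subset of
$\{V\le\ell\}$ and is compact. It contains all the orbits, so the corresponding
set $\cB$ is $\mR^n$. By Lemma~\ref{lem:rep}, $I\ge\ell_1$ outside $\cA$.
Lemma~\ref{lem:flow} gives $I>\ell_1$ outside $\cA$. This is impossible, since
$I$ attains the value $\ell_1$ on the closed set $\mR^n\setminus\cD$. The
second assertion now follows from Lemma~\ref{lem:rep}.
\end{proof}

\section{Large deviations of invariant states}\label{sec:LDP}

We can now state the first main result. Let $P_\hbar(E):=\int_EQ[\rho_\hbar]$
be the heterodyne distribution of an invariant state.

\begin{thm}\label{th:LDP}
Suppose the system of Section~\ref{sec:sys} satisfies (C1)--(C3), and let
$\ell$ be an admissible level. Then, for any choice of the invariant states,
\begin{align*}
 \limsup_{\hbar\to0}\hbar\ln P_\hbar(E)&\le-\min\big(\ell,\ \inf_EV\big)
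 &&\mbox{for closed }E\subset\mR^n,\\
 \liminf_{\hbar\to0}\hbar\ln P_\hbar(E)&\ge-\inf_EV
 &&\mbox{for open $E$ which meet }\{V\le\ell\},
\end{align*}
where $V$ is the quasipotential defined by (\ref{K}), (\ref{d}) and (\ref{V}).
\end{thm}
\begin{proof}
Consider any subsequential rate function $I$ in case (a), with $L=\ell$. Since
$\min I=0$, Lemma~\ref{lem:conf} gives $\min_ju_j=0$, so that $\delta\ge0$ in
(\ref{Sstar}). If $S_*$ were a cut, then $\out_u(S_*)\le\ell_0\le L<\ell_1$,
and (\ref{unbal}) would contradict Lemma~\ref{lem:bal}. Hence $u_j=V_j-\delta$
for all $j$, and comparison of the minima gives $\delta=0$. By
Lemma~\ref{lem:conf}, $I=V$ on $\{V\le\ell\}$ and $I>\ell$ elsewhere. Every
sequence $\hbar\to0$ has a subsequence with such a rate function, which proves
both bounds.
\end{proof}

The theorem determines the growth rate of the risk-sensitive moments with
linear exponents, and closes the equation for this rate.

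\begin{thm}\label{th:RSM}
Under the conditions of Theorem~\ref{th:LDP}, with $\ell>0$, for all
sufficiently small $p\in\mR^n$,
\begin{equation}\label{Lam}
 \Lambda(p):=\lim_{\hbar\to0}\hbar\ln\Tr\big(\rho_\hbar\re^{p^\rT X/\hbar}\big)
 =\max_{V(z)\le\ell}\big(p^\rT z-V(z)\big)-\frac{|p|^2}4 .
\end{equation}
At its points of differentiability, and hence almost everywhere near $0$, this
function satisfies
\begin{equation}\label{LamPDE}
 p^\rT A\nabla\Lambda+\frac12p^\rT Dp
 +2\sum_{k=1}^s\Im\varphi_k\Big(c_k^\rT\nabla\Lambda-\frac i2c_k^\rT\Theta p\Big)=0 .
\end{equation}
\end{thm}
\begin{proof}
The law of $p^\rT z$ under $P_\hbar$ is that of the observable $p^\rT X$,
convolved with a centred Gaussian law of variance $\hbar|p|^2/2$. By
Lemma~\ref{lem:tight}, the relation (\ref{Var}) extends to $w=p^\rT z$. Hence
the limit in (\ref{Lam}) along a subsequence is $\max(p^\rT z-I)-|p|^2/4$. The
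same lemma gives $|z|\le I(z)+C$, with $C$ independent of the subsequence. For
$|p|<1$, it follows that $p^\rT z-I\le C|p|-(1-|p|)\ell$ on $\{I>\ell\}$,
whereas $p^\rT z-I\ge-C|p|$ on $\{I=0\}$. For small $p$, the maximum is
therefore attained at a point $z$ with $I(z)=V(z)\le\ell$, which proves
(\ref{Lam}). At this point, $K(z,p)=0$ by Lemma~\ref{lem:HJ}. If $\Lambda$ is
differentiable at $p$, then $z=\nabla\Lambda(p)+p/2$, and (\ref{K}) turns into
(\ref{LamPDE}).
\end{proof}

\section{Arrhenius law for the mixing time}\label{sec:mix}

Fix $0<\eps_0<2$ and a number $\cE$ which exceeds $|x|^2$ on all the orbits
$O_j$. We define the energy constrained mixing time as
$$
 t_\hbar:=\inf\big\{t\ge1:\ \|\cT_t\rho_0-\rho_\hbar\|_1\le\eps_0
 \mbox{ for all states $\rho_0$ with }\Tr(\rho_0X^\rT X)\le\cE\big\}.
$$

\begin{thm}\label{th:mix}
Suppose the system of Section~\ref{sec:sys} satisfies (C1)--(C3). Suppose also
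that $V_j>0$ for all $j\ne1$, and that $O_1=\{a\}$ is an equilibrium with a
Hurwitz matrix $F'(a)$. Then
\begin{equation}\label{Delta}
 \lim_{\hbar\to0}\hbar\ln t_\hbar=\Delta
 :=\max_{S\not\ni1}\Big(\out_V(S)-\min_{j\in S}V_j\Big),
\end{equation}
where the maximum is over cuts, and $\Delta:=0$ if $q=1$.
\end{thm}
\begin{proof}
Note that $0\le\Delta\le\ell_0$. Let $h$ be a positive definite quadratic form
in $z-a$ such that $F^\rT\nabla h\le-ch$ in an open ball $N$ about $a$. By
(\ref{K0}), $\eps\nabla h(z)\in Z(z)$ near $a$ for a small $\eps>0$. Hence
$d_1$, and so also $V$, vanishes only at $a$. By Theorem~\ref{th:LDP}, $P_\hbar$
is exponentially small outside any neighbourhood of $a$. As before, it suffices
to prove each bound along a subsequence of an arbitrary sequence $\hbar\to0$.

\emph{Lower bound.} Let $0<\theta<\Delta$. Choose a cut $S_0\not\ni1$ and
$j_0\in S_0$ with $\out_V(S_0)-V_{j_0}=\Delta$, and consider case (c). By
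Lemma~\ref{lem:conf}, $\ell_1>\theta$. The set $S_1:=\{j:\ u_j<V_j-V_{j_0}\}$
contains neither $1$ nor $j_0$. If it is nonempty, then (\ref{bal}) gives
$$
 \out_u(S_1)<\out_V(S_1)-V_{j_0}\le\out_u(S_1^c),
$$
so that $\out_u(S_1)>\theta$ by Lemma~\ref{lem:bal}. Put $S:=S_0\cup S_1$. For
$j\in S_0\setminus S_1$ and $k\notin S$, we have
$u_j+d_{jk}\ge V_j+d_{jk}-V_{j_0}\ge\Delta$. Hence $\out_u(S)>\theta$. Since
$j_0\notin S^c$, Lemma~\ref{lem:bal}, applied to $S^c$, shows that
$\out_u(S^c)>\theta$ as well.

The compact forward invariant sets $\cA:=\{U_S\le\theta\}$ and
$\cA':=\{U_{S^c}\le\theta\}$ therefore have no orbit $O_k$ in common. By (C1),
they are disjoint. Their union is $\{I\le\theta\}$. Also, $x_0\in\cA$ by
(\ref{source}), and $a\notin\cA$. Take a test function $0\le f\le1$ which
equals $1$ near $\cA$ and $0$ near $\cA'\cup\{a\}$. On a compact neighbourhood
of the support of $\nabla f$, we have $I\ge\theta'$ for some $\theta'>\theta$.
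Choose a test function $w\le0$ which equals $0$ on that support and $-\theta'$
outside the neighbourhood. Then (\ref{key}) and (\ref{Var}) give
$$
 \Big|\int\nabla f^\rT J\Big|\le C\int\re^{w/\hbar}Q=o(\lambda).
$$
By (\ref{stat}), $\int fQ=\int fQ_0+o(1)\to1$, whereas $\int f\,\rd P_\hbar\to0$.
Thus the discounted state satisfies $\|\rho-\rho_\hbar\|_1\to2$. For small
$\hbar$, the state $\rho_0$ obeys the energy constraint. If $t_\hbar<1/\lambda$,
then (\ref{disc}) would give
$\|\rho-\rho_\hbar\|_1\le2(1-\re^{-1})+\eps_0\re^{-1}<2$. Hence
$t_\hbar\ge\re^{\theta/\hbar}$ for small $\hbar$.

\emph{Upper bound.} Let $\theta>\Delta$ and $T:=\re^{\theta/\hbar}$. By Markov's
inequality, any state which obeys the energy constraint lies within $\eps_0/2$
of a state $\rho_0$ supported by the spectral subspace $X^\rT X\le\cE'$, with
$\cE'$ depending only on $\cE$ and $\eps_0$. In terms of the number operator
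$\cN$, we have $X^\rT X=\hbar(2\cN+n/2)$ and
$\int\re^{|z|^2/(4\hbar)}Q_0=\Tr(\rho_02^{\cN+n/2})$. Since $|z|\le1+|z|^2/4$,
such states satisfy the moment bound of case (b). It is therefore enough to
prove that, in case (b) with $L=\Delta$,
\begin{equation}\label{goal}
 \|\cT_{2T}\rho_0-\rho_\hbar\|_1\to0 .
\end{equation}

Suppose $u_j=0$ for some $j\ne1$. The cut $S:=\{k:\ u_k\le V_k-V_j\}$ contains
$j$ but not $1$, and
$$
 \out_u(S)\le\out_V(S)-V_j<\out_u(S^c).
$$
The middle term is at most $\Delta=L<\ell_1$, which contradicts
Lemma~\ref{lem:bal}. Hence $I$ vanishes only at $a$. The probabilities
$\pi(t):=\int_{\mR^n\setminus N}Q[\cT_t\rho_0]$ thus satisfy
$$
 \frac1T\int_0^T\pi(t)\rd t\le\re\int_{\mR^n\setminus N}Q\le\re^{-c/\hbar}
$$
for small $\hbar$. So there is $t_0\in[1/\hbar,T]$ with
$\int_{t_0-1/\hbar}^{t_0}\pi(t)\rd t\le\hbar$. Take a test function $f$ which
equals $h$ on $N$ and satisfies $f\ge c\min(|z-a|^2,1)$. By
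Lemmas~\ref{lem:cont} and \ref{lem:key} with $w=0$, the function
$y(t):=\int fQ[\cT_t\rho_0]$ obeys
$$
 \dot y\le-cy+C\hbar+C\pi(t).
$$
The Gronwall-Bellman lemma gives $y(t_0)=O(\hbar)$. The same differential
inequality, applied to the invariant state, gives
$\int f\,\rd P_\hbar=O(\hbar)$.

Now identify the Hilbert spaces unitarily so that $Y:=(X-a)/\sqrt\hbar$, which
satisfies $[Y,Y^\rT]=i\Theta$, does not depend on $\hbar$. By the last two
bounds, the sequences $\cT_{t_0}\rho_0$ and $\rho_\hbar$ have tight Husimi
distributions with respect to $Y$. They are therefore relatively compact in
the trace norm. Let $\cG_t$ be the Gaussian semigroup of the linear QSDE
$\rd Y=F'(a)Y\rd t+B\rd W$. Since $F(a)=0$, the generators of $\cT_t$ and
$\cG_t$ differ on Gaussian states by $-i\sum_k[r_k(c_k^\rT Y),\cdot]$, where the
Taylor remainders satisfy $|r_k(y)|\le C\sqrt\hbar|y|^3$. For a coherent state
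$\varpi$, the states $\cG_t\varpi$ are Gaussian, and their means and
covariances converge as $t\to\infty$ to limits independent of $\varpi$. Hence
$\cG_t\varpi$ converges in the trace norm to a fixed state $\varpi_\infty$, and
Duhamel's formula gives $\|\cT_t\varpi-\cG_t\varpi\|_1\le C_\varpi t\sqrt\hbar$.

Coherent states span a dense subspace of the trace class, and the semigroups
are contractions. Thus $\cT_t\to\cG_t$ as $\hbar\to0$ for fixed $t$, and
$\cG_t\to\varpi_\infty\Tr(\cdot)$ as $t\to\infty$, both uniformly on compact
sets. It follows that
$$
 \lim_{t\to\infty}\limsup_{\hbar\to0}
 \|\cT_t(\cT_{t_0}\rho_0-\rho_\hbar)\|_1=0 .
$$
Since $\|\cT_t\rho_0-\rho_\hbar\|_1$ does not increase with $t$, this proves
(\ref{goal}).
\end{proof}

For example, consider two linearly stable equilibria $O_1,O_2$ and a saddle
$O_3$ which is connected to both by trajectories in $\cD$. Then
$d_{31}=d_{32}=0$, so that $\widetilde V_1=d_{21}$ and $\widetilde V_2=d_{12}$.
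If $d_{21}<d_{12}$, then $V_2=d_{12}-d_{21}$, and (\ref{Delta}) gives
$\Delta=d_{21}$. The mixing time is thus governed by the least action of escape
from the shallower well.

\section{Systems which satisfy the convexity condition}\label{sec:ex}

The Lur'e structure leads to a matrix inequality for (C2). Let $\gamma_k$ be
the supremum of $|\varphi_k''|$ over the strip $|\Im y|\le r|c_k|/2$.
Differentiating (\ref{K}) twice, we see that the first part of (C2) holds on
all of $\mR^n$ if
\begin{equation}\label{LMI}
 D-\frac12(A+A^\rT)
 -\frac12\sum_{k=1}^s\gamma_k\big(c_kc_k^\rT+\Theta c_kc_k^\rT\Theta^\rT\big)
 \succcurlyeq\kappa I_n .
\end{equation}
The second part then holds wherever $|F|<\kappa r/2$. The next theorem
describes two situations where (C3) holds as well. Additional classical noise
channels replace $D$ with $D+\nu I_n$ and leave $F$ unchanged. Two systems are
regarded as close if their matrices $A$, $D$ are close and their functions
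$\Phi$ are uniformly close on $\{|\Im x|\le1\}$.

\begin{thm}\label{th:ver}
{\rm (i)} Suppose (C1) holds and $D$ is replaced with $D+\nu I_n$. Given a
bounded set $E$, for all sufficiently large $\nu$, the conditions (C2), (C3)
hold and $E\subset\{V\le\ell\}$ for an admissible level $\ell$.

{\rm (ii)} Suppose a system has a globally asymptotically stable classical
equilibrium $a$, not necessarily hyperbolic, with $F'(a)+F'(a)^\rT\prec2D$.
Then (C2), (C3) hold for this system and for all sufficiently close systems
which satisfy (C1).
\end{thm}
\begin{proof}
One side of any cut contains an index with $V_j=0$. Hence (\ref{bal}) gives
\begin{equation}\label{l0}
 \ell_0\le\max_{j,k}d_{jk}.
\end{equation}

(i) Choose an ellipsoid $E_0:=\{\varrho\le t_0\}$ which contains $E$ and the
orbits, and outside which $F^\rT\nabla\varrho+|\nabla\varrho|^2\le0$. Put
$t_1:=3\,{\rm diam}(E_0)\max_{E_0}|F|$, $\cD:=\{\varrho<t_0+t_1+1\}$ and $r:=1$.
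For large $\nu$, (C2) holds, and
$$
 p^\rT F+\frac\nu3|p|^2\le K(z,p)\le p^\rT F+\nu|p|^2,\qquad z\in\cD,\ |p|\le1 .
$$
The left inequality gives $|p|\le3|F(z)|/\nu$ on $Z(z)$. Thus $d\le t_1/\nu$ on
$E_0\times E_0$, so that $V\le t_1/\nu$ on $E_0$, and $\ell_0\le t_1/\nu$ by
(\ref{l0}). The right inequality gives $\nabla\varrho/\nu\in Z$ on
$\cD\setminus E_0$, whence $V\ge(\varrho-t_0)/\nu$. Therefore $\ell:=t_1/\nu$
is admissible.

(ii) By (\ref{K0}), $\partial_pK(a,0)=0$ and $\partial_p^2K(a,0)\succ0$. Hence
the inequalities of (C2) hold, for some $r\le1$, on the closure of a small ball
$\cD$ about $a$, and they persist for close systems. The converse Lyapunov
theorem \cite[Theorem~4.17]{Kh} provides a smooth proper $g\ge0$ which vanishes
only at $a$, with $F^\rT\nabla g<0$ elsewhere. Fix $t>0$ with
$\{g\le2t\}\subset\cD$. For a small $\eps>0$, we have $K(z,\eps\nabla g)<0$ and
$\eps|\nabla g|\le r$ on $\{t\le g\le2t\}$, and this also persists.

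The orbits of close systems lie in a fixed ball, since $F^\rT\nabla\varrho<0$
outside it. Also, $F^\rT\nabla g=0$ at a maximum point of $g$ on an orbit.
Hence all the orbits tend to $a$ as the perturbation tends to zero. By
(\ref{l0}) and $d(x,z)\le r|x-z|$, we have $\ell_0\to0$. Meanwhile,
$V\ge\eps t$ outside $\{g<2t\}$, which proves (C3).
\end{proof}

For one mode, ${\rm div}\,F=\Tr A<0$. By the Poincar\'e-Bendixson theorem, (C1)
then holds whenever there are finitely many equilibria. Suppose there is only
one, and $F'(a)$ is Hurwitz. A Lyapunov matrix for $F'(a)$ can be scaled to have
determinant $1$, and its square root is then symplectic. In the corresponding
canonical variables, $F'(a)+F'(a)^\rT\prec0$. In these variables,
Theorems~\ref{th:LDP}--\ref{th:mix} apply to every such system, with some
$\ell>0$, however weak the damping.

Finally, consider an inductively shunted Josephson junction in a vacuum field,
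with $n=2$, $R=M=I_2$, $\Omega=I_2+i\Theta$ and $\Phi(x)=\beta\cos(x_1+y_0)$.
Here $A=\Theta-I_2$, $D=I_2$, and
$$
 K(z,p)=p^\rT Az+|p|^2+2\beta\sin(z_1+y_0-p_1/2)\sinh(p_2/2).
$$
The classical dynamics reduce to
$\ddot x_1+2\dot x_1+2x_1=\beta\sin(x_1+y_0)$. For $(\beta,y_0)=(2,0)$, the
origin is globally asymptotically stable by LaSalle's principle, and $F'(0)$ is
symmetric and negative semi-definite. By Theorem~\ref{th:ver}(ii), the
conditions (C1)--(C3) hold for all $(\beta,y_0)$ near $(2,0)$. This
neighbourhood contains an open set of bistable circuits. Those near a fold
bifurcation, with $O_2$ the equilibrium about to merge with the saddle, have
$0<d_{21}<d_{12}$. Theorem~\ref{th:mix} gives their switching exponent at zero
temperature.

The same example shows that the quantum exponents cannot be obtained from the
classical diffusion $\rd x=F(x)\rd t+\sqrt{\hbar D}\,\rd\omega$ driven by a
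standard Wiener process $\omega$. For $0<\beta<2$ and $\sin y_0\ne0$, the
equilibrium $a$ is unique and linearly stable, Theorem~\ref{th:ver}(ii)
applies, and (\ref{LamPDE}) becomes
$$
 p^\rT A\nabla\Lambda+\frac12|p|^2
 +2\beta\sin(\partial_1\Lambda+y_0)\sinh(p_2/2)=0 .
$$
The corresponding equation for the diffusion has $p_2$ in place of
$2\sinh(p_2/2)$. Since $\nabla\Lambda(p)\to a$ as $p\to0$ and
$\sin(a_1+y_0)\ne0$, the function $\Lambda$ does not satisfy that equation in
any neighbourhood of the origin.

\end{document}
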